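# Limits of Block Majorization Minimization with One-Sided Extrapolation and Application to NMF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hien, Leplat and Gillis proved that the limit points of block majorization minimization with extrapolation (BMMe) are critical, and asked whether the usual convergence rates extend to it. We answer this question for the extrapolation they propose: the positive part of the last step, weighted by Nesterov's sequence and capped in norm by $ct^{-q/2}$. For Łojasiewicz exponent $\theta\in[1/2,1)$, the worst-case rate is exactly $t^{-\gamma}$ with $\gamma=\min\{q/(2\theta),1/(2\theta-1)\}$. In particular, linear convergence can be lost on a strongly convex quadratic. Convergence of bounded iterates is guaranteed if and only if $q>2$, and a strict saddle can attract an open set of starting points. The cap cannot simply be removed: for a fixed quadratic majorizer, the uncapped method solves every admissible convex problem if and only if the curvature matrix has no positive off-diagonal entry. We exhibit the slowdown on two small nonnegative matrix factorization (NMF) problems.

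## 1. Introduction

We study how much can be guaranteed for BMMe [1] on the problem

$$\min_{x\in\mathcal X} f(x_1,\dots,x_s),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_s,$$

where the sets $\mathcal X_i$ are closed and convex, and $f$ is differentiable and convex in each block. Starting from $x^{-1}=x^0\in\mathcal X$, iteration $t\ge0$ computes, for $i=1,\dots,s$,

$$\hat x_i^t=x_i^t+\alpha_i^t[x_i^t-x_i^{t-1}]_+,\qquad x_i^{t+1}=\operatorname*{argmin}_{x_i\in\mathcal X_i}G_i^t(x_i,\hat x_i^t).\tag{1.1}$$

Here $G_i^t$ majorizes $f$ in block $i$, the other blocks being held at their latest values. The choice $\alpha_i^t=0$ gives plain block majorization minimization (BMM).

### 1.1 One-sided extrapolation

The positive part in (1.1) keeps $\hat x^t$ in the domain of the $\beta$-divergence. It is the mapping used in all the applications in [1], and it is also proposed there for functions defined on the whole space. The parameters suggested in [1, Section 3.2] are

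$$\alpha_i^t=\min\Big\{a_t,\ \frac{\delta_t}{\|[x_i^t-x_i^{t-1}]_+\|}\Big\},\qquad \delta_t=c\,t^{-q/2},\quad q>1,\tag{1.2}$$

where $c$ is large and $a_t=(\eta_{t-1}-1)/\eta_t$, with $\eta_0=1$ and $\eta_t=\frac12\big(1+\sqrt{1+4\eta_{t-1}^2}\big)$. We only use that $a_1=0$, that $a_2>1/4$, and that $a_t$ increases to $1$.

From now on, BMMe means (1.1)–(1.2). We call the cap $\delta_t$ the *safeguard*, and $c=\infty$ means that it is removed. The authors of [1] report that it is inactive in their experiments when $c$ is large.

### 1.2 Previous works

For descent methods, a Łojasiewicz exponent $\theta$ gives convergence of bounded iterates. The objective converges linearly if $\theta=1/2$, and at the rate $t^{-1/(2\theta-1)}$ if $\theta>1/2$ [2]. These conclusions extend to block methods with two-sided extrapolation and suitably restricted parameters [3, 4]. For BMMe, [1] proves subsequential convergence and leaves the rates open. The extrapolation has since been carried over to tensor decompositions [5].

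Descent methods with errors are studied in [6, 7, 8], and our upper bound is a routine argument of that kind. Lower bounds for arbitrary errors do not transfer to BMMe, because its perturbation is determined by the algorithm and is never longer than the previous step.

Cycles of the heavy-ball method on nonquadratic functions are constructed in [9, 10]. Many first-order methods, with or without momentum, avoid strict saddles from almost every initialization [11, 12]. Projected gradient descent can be attracted to a saddle on the boundary of the feasible set [13], whereas our saddle lies in the relative interior.

We borrow two ideas. Stabilizing an unstable point by feeding back past increments is delayed feedback control [14]. The link between positive parts and the signs of off-diagonal entries is due to Beurling and Deny [15].

### 1.3 Contribution and outline of the paper

Our main result, Theorem 3.2, shows that three standard refinements of subsequential convergence all fail for BMMe: the usual rates, convergence of the iterates, and avoidance of strict saddles. For the first two, Proposition 3.1 gives matching upper bounds. Theorem 3.3 identifies the quadratic majorizers for which the safeguard is unnecessary.

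The mechanism is the identity $[d]_+=\frac12d+\frac12|d|$. The second term pushes in the same direction whether the last step was $d$ or $-d$, and a majorizer that couples the coordinates can amplify this push. We obtain recursions close to

$$z_{t+1}=\min\{\Delta,\ 8|z_t-z_{t-1}|\},$$

which has the periodic orbit $\Delta,\Delta,0,\Delta,\Delta,0,\dots$ The oscillation sustains itself, and it shrinks only as fast as the safeguard does.

Section 2 gives the definitions and a robust form of this recursion. Section 3 contains the general results, and Section 4 the two NMF examples. The main theorem is proved in Section 3, and the other statements in Appendix A.

**Notation.** We write $F=f+I_{\mathcal X}$, where $I_{\mathcal X}$ is the indicator function of $\mathcal X$. We set $d^t=x^t-x^{t-1}$ and $\|x\|_M^2=x^\top Mx$. The Euclidean projection onto $Y$ is $\Pi_Y$.

## 2. Preliminaries

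### 2.1 Regular instances

As in [1], a majorizer $G(\cdot,\tilde x)$ lies above the function and has the same value and gradient at $\tilde x$.

**Definition 2.1.** An instance is *regular* if the following hold.

- $f$ is defined on the whole space and is convex in each block, $\nabla f$ is Lipschitz on bounded sets, and $F$ has bounded level sets.
- Each majorizer is jointly continuous in $x_i$, $\tilde x_i$ and the other blocks. It is uniformly strongly convex in $x_i$. Its gradient in $x_i$ is Lipschitz in $x_i$, uniformly when all the arguments stay in a bounded set.

A bounded BMMe sequence on a regular instance, with $c<\infty$, satisfies conditions (C1)–(C4) of the convergence theorem of [1].

**Definition 2.2.** $F$ has *Łojasiewicz exponent* $\theta$ if, for each critical point $x^*$, there is $C$ such that $|F(x)-F(x^*)|^\theta\le C\operatorname{dist}(0,\partial F(x))$ for all $x\in\mathcal X$ near $x^*$.

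### 2.2 A scalar recursion

Choose an integer $t_0\ge3$ with $(t_0/(t_0-2))^{q/2}\le1.01$, and put $c_0=t_0^{q/2}$. For $c\in[c_0,\infty]$, the numbers $\Delta_t=\min\{1,\delta_t\}$ satisfy

$$\Delta_1=\Delta_2=1,\qquad \Delta_t\le\Delta_{t-1}\le\Delta_{t-2}\le1.01\,\Delta_t\quad(t\ge3).\tag{2.1}$$

**Lemma 2.3.** *Let $c\in[c_0,\infty]$. For a real sequence $(z_t)$, put*

$$\bar n_t=\min\{\delta_t,\ 8a_t|z_t-z_{t-1}|\}.$$

*Suppose that $|z_2|\le1/3$, $|z_2-z_1|\ge1/2$, and*

$$\big|z_{t+1}-\min\{1,\bar n_t\}\big|\le\Delta_t/100\qquad(t\ge2).\tag{2.2}$$

*Then $|z_{t+1}-\Delta_t|\le\Delta_t/100$ for all $t\ge2$ with $t\not\equiv1\pmod 3$.*

## 3. Limits of BMMe

### 3.1 An upper bound

For $\theta\in[1/2,1)$ define, with the convention $1/0=\infty$,

$$\gamma=\min\Big\{\frac q{2\theta},\ \frac1{2\theta-1}\Big\}.$$

**Proposition 3.1.** *Let $c<\infty$, and let $(x^t)$ be a bounded BMMe sequence on a regular instance with exponent $\theta$. Then $f(x^t)$ has a limit $f^\infty$, and $|f(x^t)-f^\infty|=O(t^{-\gamma})$. If $q>2$, then $x^t$ converges to a critical point.*

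### 3.2 Lower bounds

**Theorem 3.2.** *Let $q>1$ and $0<c<\infty$. For each statement below there is a regular two-block instance, with polyhedral $\mathcal X$ and at most six variables, such that the BMMe sequence is bounded and the statement holds for all $x^0$ in a nonempty relatively open subset of $\mathcal X$.*

**(a)** *For a prescribed $\theta\in[1/2,1)$, $f$ is jointly convex, $F$ has exponent $\theta$, and*
$$f(x^t)-\min F=\Theta(t^{-\gamma}).$$
*For $\theta=1/2$, $f$ is a strongly convex quadratic and the rate is $\Theta(t^{-q})$.*

**(b)** *Provided $q\le2$, $f$ is a convex quadratic, $F$ has exponent $1/2$, and $x^t$ does not converge.*

**(c)** *$f$ is quadratic, the safeguard is never active, and $x^t$ converges linearly to a strict saddle in the relative interior of $\mathcal X$.*

Before the proof, we note some consequences.

- The usual rate extends to BMMe exactly when $\theta>1/2$ and $q\ge2\theta/(2\theta-1)$. No choice of $c$ and $q$ guarantees the linear rate.
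- If $q<2\theta$, then BMMe is slower than $1/t$ on a convex problem that BMM solves at the rate $o(1/t)$.
- The extrapolation causes these failures. With the same majorizers, BMM has the usual rate in (a), converges in (b), and converges to the saddle in (c) only from a null set.

*Proof of Theorem 3.2.* In every instance the first block is a pair $(h,y)$ with $h\in\mathbb R^2$, and the second block is called $u$. The majorizer of the second block is $f$ itself, so $u$ is minimized exactly. We use the coordinates

$$z=(h_1-h_2)/16,\qquad n=h_1+h_2,$$

and impose the constraint $n=0$. Thus $h^t=8z_t(1,-1)$, and $[h^t-h^{t-1}]_+$ has at most one nonzero entry. Writing $\alpha_t=\alpha_1^t$, the coordinates of $\hat h^t$ are

$$\hat z_t=z_t+\tfrac{\alpha_t}2(z_t-z_{t-1}),\qquad n_t=8\alpha_t|z_t-z_{t-1}|.\tag{3.1}$$

**Step 1: a common instance for (a) and (b).** Rescaling all the variables rescales $c$, so we may assume $c=c_0$. Let $\lambda=10^{-3}$, $\kappa=10^{-4}$ and $Y=[-1,1]^k$. The constraints are $n=0$, $-1/\lambda\le z\le1$ and $y\in Y$, while $u\in\mathbb R^k$ is free.

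For a convex function $\varphi\ge0$ and a continuous map $V:\mathbb R^k\to\mathbb R^k$, both chosen below, put

$$f=\tfrac{1-\lambda}2z^2+\tfrac12n^2+\tfrac12\|y-u\|^2+\varphi(u),$$

$$G_1=f+\tfrac1{2\lambda}\big(\lambda(z-\tilde z)+n-\tilde n\big)^2+\tfrac12\big\|y-\tilde y+(n-\tilde n)V(u)\big\|^2.$$

The added terms form a nonnegative quadratic form in $x_1-\tilde x_1$, so $G_1$ is a majorizer. Both majorizers are strongly convex. On $n=0$ the minimization separates, and gives

$$z_{t+1}=\Pi_{[-1/\lambda,1]}(\lambda\hat z_t+n_t),\qquad y^{t+1}=\Pi_Y\big(\tfrac12(u^t+\hat y^t+n_tV(u^t))\big).$$

For $t\ge1$ we have $u^t+\nabla\varphi(u^t)=y^t$. Hence, with $m_t=\alpha_t[y^t-y^{t-1}]_+$,

$$y^{t+1}=\Pi_Y\Big(y^t+\tfrac12\big(m_t+n_tV(u^t)-\nabla\varphi(u^t)\big)\Big).\tag{3.2}$$

**Step 2: the oscillation persists.** In both applications we will have $\|V(u^t)\|\le\kappa$ and $\nabla\varphi(u^t)\ge0$ for $t\ge1$. Start with $-1<\lambda z_0<-0.6$. Since $a_1=0$, we get $z_1=\lambda z_0$ and $z_2=\lambda z_1$, so the initial conditions of Lemma 2.3 hold.

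Put $\ell_t=\|[y^t-y^{t-1}]_+\|$. By (3.2), $\ell_2=0$ and $\ell_{t+1}\le\frac12(\ell_t+\kappa n_t)$. The variables $h$ and $y$ share one safeguard, so the triangle inequality gives

$$\bar n_t-\ell_t\le n_t\le\bar n_t.$$

We show by induction that, for $t\ge2$,

$$|z_{t-1}|,|z_t|\le1,\qquad |z_t|\le2\Delta_t,\qquad \ell_t\le20\kappa\Delta_t.$$

These bounds hold at $t=2$. At time $t$ they imply $n_t\le16\Delta_t$, and then $|\hat z_t|\le3\Delta_t$ by (3.1). Therefore

$$|\lambda\hat z_t+n_t-\bar n_t|\le(3\lambda+20\kappa)\Delta_t=0.005\,\Delta_t.$$

This proves (2.2), and the bounds on $z_{t+1}$ follow from (2.1). Also $\ell_{t+1}\le18\kappa\Delta_t\le20\kappa\Delta_{t+1}$, which closes the induction. Lemma 2.3 now gives

$$n_t\ge z_{t+1}-3\lambda\Delta_t\ge\Delta_t/2\qquad(t\ge2,\ t\not\equiv1\bmod3).\tag{3.3}$$

**Step 3: proof of (a).** Take $k=1$, $V\equiv\kappa$, $p=1/(1-\theta)$ and $\varphi(u)=|u|^p/p$. The only critical point is the origin, which lies in the relative interior of $\mathcal X$. Near it, $\operatorname{dist}(0,\partial F)$ is at least a positive multiple of $|z|+|y-u|+|u|^{p-1}$. Since $p\theta=p-1$ and $2\theta\ge1$, $F$ has exponent $\theta$. The upper bound follows from Proposition 3.1.

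For the lower bound, start with $y^0,u^0>0$. Then $0<u^t\le y^t\le2u^t$ for $t\ge1$, so Step 2 applies. For $y\in[0,1]$ put $\Psi(y)=(y+u)/2$, where $u\ge0$ solves $u+u^{p-1}=y$. The function $\Psi$ has slope in $[1/2,1]$, and

$$y-\tfrac12y^{p-1}\le\Psi(y)\le y,\qquad y^{t+1}\ge\min\{1,\ \Psi(y^t)+\tfrac\kappa2n_t\}.\tag{3.4}$$

Apply (3.4) three times, using (3.3) and $\Delta_{t+2}\ge(3t)^{-q/2}$. This gives

$$y^{t+3}\ge\min\Big\{\tfrac14,\ \Psi(\Psi(\Psi(y^t)))+\tfrac\kappa{16}(3t)^{-q/2}\Big\}.$$

Let $b_t=b\,t^{-q/(2(p-1))}$. Choose $b>0$ below $1/4$ and below the first three iterates $y^1,y^2,y^3$, with $\frac32b^{p-1}\le3^{-q/2}\kappa/16$. If $y^t\ge b_t$, the last inequality gives $y^{t+3}\ge b_t\ge b_{t+3}$. Thus $y^t\ge b_t$ for all $t\ge1$.

If $p>2$, (3.4) also shows that $(y^t)^{2-p}$ increases by at most a constant per iteration. Hence $y^t=\Omega(t^{-1/(p-2)})$.

Finally, $f(x^t)\ge(y^t/2)^p/p$. The two lower bounds on $y^t$ give the exponents

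$$\frac{pq}{2(p-1)}=\frac q{2\theta}\qquad\text{and}\qquad\frac p{p-2}=\frac1{2\theta-1}.$$

**Step 4: proof of (b).** Take $k=2$, $\varphi=0$ and

$$V(u)=\tfrac\kappa4\Big(u+4\big[\|u\|_\infty-\tfrac12\big]_+(-u_2,u_1)\Big).$$

Then $u^t=y^t$ for $t\ge1$ and $\|V\|\le\kappa$ on $Y$, so Step 2 applies. The derivatives of $f$ in $z$ and $u$ show that $F$ has exponent $1/2$. Since $q\le2$, (3.3) gives $\sum_t n_t=\infty$. By (3.2), $\|y^{t+1}-y^t\|\le0.002$ for $t\ge1$.

Choose the start so that $\|y^1\|_\infty>1/2$. We first show that $y^t$ stays away from $0$. Consider a maximal interval of times on which $\|y^t\|_\infty\le1/2$. On it, $V(y^t)=\kappa y^t/4$. At its first time, some coordinate has modulus at least $0.498$. If this coordinate is positive, it does not decrease during the interval. If it is negative, then as long as it stays negative, the positive part of its increment at least halves at each step. It therefore rises by at most $0.002$ in total. Hence $\|y^t\|_\infty\ge0.49$ for all $t\ge1$.

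Suppose that $y^t\to\bar y$, so that $\bar y\ne0$. There is a coordinate $j$ such that

$$V_j(\bar y)>0\text{ and }\bar y_j<1,\qquad\text{or}\qquad V_j(\bar y)<0\text{ and }\bar y_j>-1.$$

In the interior of $Y$ this holds because $\langle V(\bar y),\bar y\rangle>0$. On the boundary, symmetry under quarter turns lets us assume $\bar y_1=1$ and $\bar y_2<1$, and then $V_2(\bar y)=\kappa(\bar y_2+2)/4>0$.

Put $e_t=y_j^t-y_j^{t-1}$ and $\beta=|V_j(\bar y)|/4$. In the first case, $e_{t+1}\ge\beta n_t$ for large $t$, so $\sum e_t=+\infty$. In the second case, $e_{t+1}\le\frac12[e_t]_+-\beta n_t$ for large $t$. Then $\sum[e_t]_+<\infty$ and $\sum e_t=-\infty$. Both cases contradict convergence.

**Step 5: proof of (c).** Now $y\in\mathbb R$, $\xi=(y,z)$ and $u\in\mathbb R^2$. The constraints are $n=0$ and $\|\xi\|_\infty\le1$. Let $\tau>0$ be small, and put

$$\Gamma=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad V=(-3,0),$$

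$$f=\tfrac12n^2+\tfrac12\|\xi\|^2-\langle\xi,u\rangle+\tfrac12u^\top(I+\tau\Gamma)^{-1}u,$$

$$G_1=f+\tfrac1{2\tau}\big\|\tau(\xi-\tilde\xi)+(n-\tilde n)V\big\|^2.$$

This instance is regular. Minimizing in $u$ gives $u=(I+\tau\Gamma)\xi$ and, on $n=0$, the value $-\frac\tau2\xi^\top\Gamma\xi$. So the origin is a critical point with feasible directions of negative curvature, that is, a strict saddle.

We ignore the box and the safeguard for the moment. Put $e_t=\xi^t-\xi^{t-1}$, $g_t=\tau\Gamma\xi^t$ and $K_t=24a_t$. By (3.1), for $t\ge1$,

$$(1+\tau)e_{t+1}=g_t-K_t|e_{t,2}|\,(1,0)+\tau(\hat\xi^t-\xi^t),\qquad g_{t+1}=g_t+\tau\Gamma e_{t+1},\tag{3.5}$$

where $\|\hat\xi^t-\xi^t\|\le a_t\|e_t\|$. For $t\ge2$, $K_t$ increases within $(6,24)$.

Write $g_t=\omega_t(\rho_t,1)$ and $\nu_t=K_t-1-\rho_t$. Since $\xi^1=(u^0+\tau\xi^0)/(1+\tau)$, the conditions $\omega_1>0$ and $3.5<\rho_1<4.5$ define a nonempty relatively open set of starts. We claim that, for $t\ge2$,

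$$\omega_t>0,\quad\rho_t\ge3,\quad\nu_t\ge\tfrac1{50},\quad|e_{t,2}-\omega_t|\le\sqrt\tau\,\omega_t,\quad|e_{t,1}|\le30\,\omega_t.\tag{3.6}$$

For small $\tau$ this holds at $t=2$, because $e_2=g_1/(1+\tau)$. Suppose it holds at time $t$. Then $\rho_t<23$, and (3.5) gives, with absolute constants in the error terms,

$$e_{t+1}=\omega_t\big(-\nu_t-1+O(\sqrt\tau),\ 1+O(\tau)\big),$$

$$\omega_{t+1}=\omega_t\big(1-\tau\nu_t+O(\tau^{3/2})\big),$$

$$\rho_{t+1}=\rho_t+\tau\big(\nu_t(\rho_t-2)-1\big)+O(\tau^{3/2}).$$

The quantity $\nu_t(\rho_t-2)-1$ is at least $1/2$ when $\rho_t\le3.5$, and at most $-1/2$ when $\nu_t\le1/42$. Since $\rho_t$ moves by $O(\tau)$ and $K_t$ increases, the bounds on $\rho$ and $\nu$ persist for small $\tau$. The other bounds in (3.6) follow from the first two estimates. This proves the claim, and also shows that

$$\omega_{t+1}\le(1-\tau/100)\,\omega_t.$$

Hence $x^t\to0$ linearly. If $\omega_1$ is small enough, neither the box nor the safeguard is ever active, so this is the BMMe sequence.

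By contrast, BMM iterates $\xi\mapsto\Pi_{[-1,1]^2}(\xi+\frac\tau{1+\tau}\Gamma\xi)$ for $t\ge1$. This sequence tends to $0$ only if $\xi^1=0$. ∎

### 3.3 When the safeguard can be removed

In Theorem 3.2(a) and (b) the safeguard is active infinitely often. For a fixed quadratic majorizer, a sign condition decides whether it is needed.

**Theorem 3.3.** *Let $M$ be symmetric positive definite. Consider BMMe with one block, $c=\infty$, and*
$$G(x,\tilde x)=f(\tilde x)+\langle\nabla f(\tilde x),x-\tilde x\rangle+\tfrac12\|x-\tilde x\|_M^2.$$

**(i)** *Suppose that no off-diagonal entry of $M$ is positive. If $f$ is convex and majorized by $G$, and $F$ has bounded level sets, then $f(x^t)\to\min F$ from every start.*

**(ii)** *Otherwise there is an unconstrained strongly convex quadratic $f$, majorized by $G$, such that $\|x^t\|$ grows exponentially for all $x^0$ in an open half-space.*

The Gram matrix of a nonnegative dictionary with full column rank falls under (ii) as soon as the supports of two columns overlap.

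## 4. Application to NMF

In both examples a single instance works for every $q>1$ and every $c\ge c_0$. Taking $c$ large is therefore no remedy.

### 4.1 NMF with a missing entry

A standard majorizer for NMF with missing data fills in each missing entry with its current prediction [16]. We take $\beta=2$, the lower bound $h\ge\varepsilon$, and the known dictionary

$$W=\begin{pmatrix}8&8+\lambda\\50&50\\1&1\end{pmatrix},\qquad\lambda=\frac1{2501}.$$

The data are $X=Wh^*$ with $h^*=(8+\varepsilon,8+\varepsilon)$, and $X_3$ is missing. Thus

$$f(h)=\tfrac12\sum_{i=1}^2\big(X_i-(Wh)_i\big)^2,\qquad G(h,\tilde h)=f(h)+\tfrac12\big((W\tilde h)_3-(Wh)_3\big)^2.$$

**Theorem 4.1.** *Let $c\in[c_0,\infty]$ and $1\le(Wh^0)_3-X_3\le9$. Then BMMe satisfies*
$$f(h^{t+1})\ge10^{-4}\min\{1,c^2t^{-q}\}\qquad(t\ge2,\ t\not\equiv1\bmod3),$$
*although $\min F=0$. Both BMM and the method obtained by replacing $[\cdot]_+$ with the identity converge linearly.*

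### 4.2 Constrained and regularized KL-NMF

The algorithm of [1, Section 4.3] treats the objective $D_{KL}(X,WH)+\phi_1(W)$. It adds the Jensen majorizer of $D_{KL}$ to a quadratic upper bound of $\phi_1$ with curvature $L_{\phi_1}\ge0$. A concave $\phi_1$ is admissible with $L_{\phi_1}=0$.

**Theorem 4.2.** *Take $X=(1,0)^\top$, rank one, and the constraints $W_1+W_2=1$ and $W,H\ge\varepsilon$, where $0<\varepsilon<1/4$. There is a concave quadratic $\phi_1$ for which the objective is strictly convex on the feasible set and the following holds on a nonempty relatively open set of starts.*

*For every $c\in[c_0,\infty]$, the objective gap after iteration $t$ of that algorithm is of order $\min\{1,c^2t^{-q}\}$ whenever $t\ge2$ and $t\not\equiv1\pmod3$. Without extrapolation, the algorithm converges linearly.*

## 5. Conclusion and further work

For BMMe with positive-part extrapolation and the parameters (1.2), we determined the worst-case rate for each exponent $\theta\in[1/2,1)$ and the threshold $q=2$ for convergence of the iterates. In both respects the extrapolation can be as harmful as an arbitrary error of size $ct^{-q/2}$. It can also make a strict saddle attract an open set.

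Our examples couple the coordinates through the majorizer or the regularizer. They do not show that the extrapolated multiplicative updates fail on unregularized $\beta$-NMF or on minimum-volume KL-NMF. They show that stronger guarantees for these two algorithms must use structure beyond the general hypotheses of [1]. Whether the log-determinant regularizer can sustain a similar oscillation is left open.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 2.3

Call $t$ *high* if $|z_{t+1}-\Delta_t|\le\Delta_t/100$, and *low* if $|z_{t+1}|\le\Delta_t/3$. For $t\ge2$ we have $8a_t\ge2$. So (2.2) shows that $t$ is high whenever $|z_t-z_{t-1}|\ge\Delta_t/2$. By assumption, $1$ is then low and $2$ is high.

Let $t\ge3$. If one of $t-1,t-2$ is high and the other is low, (2.1) gives

$$|z_t-z_{t-1}|\ge(0.99-1.01/3)\Delta_t>\Delta_t/2,$$

so $t$ is high. If both are high, then $z_t$ and $z_{t-1}$ lie in $[0.99\Delta_t,\,1.0201\Delta_t]$. Hence

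$$|z_{t+1}|\le(8\cdot0.0301+0.01)\Delta_t<\Delta_t/3,$$

so $t$ is low. The pattern low, high, high therefore repeats forever. ∎

### A.2 Proof of Proposition 3.1

Let $f_i^t$ be the function majorized by $G_i^t$. As in [1], the strong convexity and smoothness of $G_i^t$, together with the convexity of $f_i^t$, give constants $\sigma,C>0$ with

$$f_i^t(x_i^{t+1})+\sigma\|d_i^{t+1}\|^2\le G_i^t(x_i^t,\hat x_i^t)\le f_i^t(x_i^t)+C\delta_t^2.$$

Sum over the blocks, and use the optimality conditions of (1.1). After enlarging $C$, we obtain

$$f(x^{t+1})+\sigma\|d^{t+1}\|^2\le f(x^t)+Ct^{-q},\tag{A.1}$$

$$\operatorname{dist}(0,\partial F(x^{t+1}))\le C\big(\|d^{t+1}\|+t^{-q/2}\big).$$

So $f(x^t)\to f^\infty$, $d^t\to0$, and every limit point is critical with value $f^\infty$.

Put $r_t=f(x^t)-f^\infty$. Cover the limit set by finitely many neighborhoods from Definition 2.2. For some $b\in(0,1/2]$, some $C'$, and all large $t$, we get $|r_t|\le1$ and

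$$\psi(r_{t+1})\le r_t+C't^{-q},\qquad\psi(r):=r+b|r|^{2\theta}.$$

The function $\psi$ is increasing on $[-1,\infty)$.

Let $R_t=Kt^{-\gamma}$. Since $2\theta\gamma\le\min\{q,\gamma+1\}$, we can choose $T$ large, and then $K$ large, so that $r_T\le R_T$ and

$$bR_{t+1}^{2\theta}\ge R_t-R_{t+1}+C't^{-q}\qquad(t\ge T).$$

If $r_t\le R_t$, then $\psi(r_{t+1})\le\psi(R_{t+1})$. Hence $r_t\le R_t$ for all $t\ge T$.

Suppose that $r_t<-R_t$ for some $t\ge T$. Then $\psi(r_{t+1})<\psi(-R_{t+1})$, so $r_{t+1}<-R_{t+1}$, which in turn gives $r_{t+1}\le r_t$. By induction the sequence is negative and nonincreasing from $t$ on, contradicting $r_t\to0$. Thus $|r_t|\le R_t$.

Finally, (A.1) and the Cauchy–Schwarz inequality give

$$\sum_{t=N}^{2N-1}\|d^{t+1}\|=O\big(N^{(1-\gamma)/2}+N^{1-q/2}\big).$$

If $q>2$, then $\gamma>1$, and summing over $N=2^j$ gives $\sum\|d^t\|<\infty$. ∎

### A.3 Proof of Theorem 3.3

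(i) The vectors $[d]_+$ and $[-d]_+$ have disjoint supports, so $[d]_+^\top M[-d]_+\le0$. Hence

$$\|d\|_M^2\ge\|[d]_+\|_M^2+\|[-d]_+\|_M^2.$$

The argument for (A.1) gives $f(x^{t+1})+\frac12\|d^{t+1}\|_M^2\le f(x^t)+\frac12\|[d^t]_+\|_M^2$. Therefore $E_t=f(x^t)+\frac12\|d^t\|_M^2$ satisfies

$$E_{t+1}\le E_t-\tfrac12\|[-d^t]_+\|_M^2.$$

So the iterates are bounded and $[-d^t]_+\to0$. It follows that

$$\sum_{t=1}^T\|d^t\|_1=\mathbf 1^\top(x^T-x^0)+2\sum_{t=1}^T\|[-d^t]_+\|_1=o(T).$$

Along some subsequence, then, $d^t\to0$, $d^{t+1}\to0$, and $x^t$ converges. By the optimality condition of (1.1), its limit is a minimizer. The monotone sequence $E_t$ thus tends to $\min F$, and so does $f(x^t)$.

(ii) Say $M_{12}>0$. Let $v$ be the positive multiple of $(1,-\tau,0,\dots,0)$ with $\|v\|_M=1$, where $0<\tau<M_{12}/M_{22}$. Then

$$p:=v^\top M[v]_+=1+v^\top M[-v]_+>1.$$

For small $\mu>0$ let $f(x)=\frac12\|x\|_M^2-\frac{1-\mu}2(v^\top Mx)^2$. Its Hessian lies between $\mu M$ and $M$, and the update is $x^{t+1}=(1-\mu)(v^\top M\hat x^t)\,v$.

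Put $\zeta_t=v^\top Mx^t$ and $e_t=\zeta_t-\zeta_{t-1}$. Suppose that $\zeta_0<0$. By homogeneity we may take $\zeta_0=-1$, so that $e_1=\mu$. Recalling $a_1=0$, we have, as long as $e_t>0$,

$$e_{t+1}=(1-\mu)a_tp\,e_t-\mu\zeta_t.$$

Fix $\rho\in(1,p)$ and $T$ with $a_Tp>\rho$. For small $\mu$, we have $0<e_t=O(\mu)$ and $\zeta_t<0$ for $t\le T$, and also $(1-\mu)a_Tp-\mu\rho/(\rho-1)\ge\rho$.

The inequality $\zeta_t\le\rho e_t/(\rho-1)$ holds at $t=T$. For $t\ge T$ it implies $e_{t+1}\ge\rho e_t$, and therefore it holds again at $t+1$. So $e_t$, and with it $\|x^t\|$, grows exponentially. ∎

### A.4 Proof of Theorem 4.1

Let $M=W^\top W$, and let $\zeta=(W\tilde h)_3-X_3$ be the error in the imputed entry. With $e=h-h^*$, the update minimizes $\frac12e^\top Me-\zeta(e_1+e_2)$ over $e\ge-8$. We have

$$M(8+\lambda,-8)^\top=(1,1)^\top,\qquad M_{21}>M_{11}=2565.$$

For $\zeta\ge0$, the optimality conditions therefore give

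$$e=(8z+\chi,\,-8z),\qquad z=\min\{1,\zeta\},\qquad\chi=\lambda z+\frac{[\zeta-1]_+}{2565}.$$

Both $z$ and $\chi$ are nondecreasing in $\zeta$, and $0\le\chi\le\lambda\zeta$.

Let $\zeta_t$ correspond to $\hat h^t$, and let $(z_t,\chi_t)$ describe $h^t$ for $t\ge1$. Then $z_1=1$ and $0\le z_2=\zeta_1\le9\lambda$.

For $t\ge2$, the vector $[h^t-h^{t-1}]_+$ has at most one nonzero entry. Its norm lies between $8|z_t-z_{t-1}|$ and $8|z_t-z_{t-1}|+\chi_t$. Since $\zeta_t=\chi_t+\|\hat h^t-h^t\|$, we get

$$0\le\zeta_t-\bar n_t\le2\chi_t\le2\lambda\zeta_{t-1}.$$

As $\bar n_t\le8\Delta_t$, induction gives $\zeta_t\le9\Delta_t$ and $\zeta_t-\bar n_t\le18.18\,\lambda\Delta_t<\Delta_t/100$. So Lemma 2.3 applies. The lower bound follows from $f(h^{t+1})\ge1250\,\chi_{t+1}^2\ge1250\lambda^2z_{t+1}^2$.

For the last statement, let $\zeta$ have either sign and put $\chi=e_1+e_2$. Optimality gives $e^\top Me\le\zeta\chi$, and the Cauchy–Schwarz inequality gives $\chi^2\le\lambda\,e^\top Me$. Hence $|\chi|\le\lambda|\zeta|$. For BMM and for the identity mapping, it follows that

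$$|\zeta_t|\le3\lambda\max\{|\zeta_{t-1}|,|\zeta_{t-2}|\}\qquad(t\ge2),$$

which proves linear convergence. ∎

### A.5 Proof of Theorem 4.2

Let $\lambda=10^{-3}$, $\omega=10^{-4}$, $W_1^*=(1-\varepsilon)/(1+\omega)$, $W_2^*=1-W_1^*$ and $\rho=\omega W_1^*/8$. Put $h=(W-W^*)/\rho$, and define $z$ and $n$ as in the proof of Theorem 3.2. On the feasible set we have $n=0$ and $W_1=W_1^*(1+\omega z)$, and the constraint $W_2\ge\varepsilon$ reads $z\le1$. Take

$$\phi_1=\omega z-\frac{\omega^2}{2\lambda}(\lambda z+n)^2.$$

On the feasible set the objective equals, up to a constant,

$$H-\log H+\omega z-\log(1+\omega z)-\tfrac12\lambda\omega^2z^2.$$

It is strictly convex, with minimizer $H=1$, $z=0$. For $H=1$ and $|z|\le1$, the gap is of order $z^2$.

In rank one the Jensen majorizer is exact. Thus $H^t=1$ for $t\ge1$, and the update of $W$ is

$$z_{t+1}=\min\Big\{1,\frac{\zeta_t}{1-\omega\zeta_t}\Big\},\qquad\zeta_t=\lambda\hat z_t+n_t,$$

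with $\hat z_t$ and $n_t$ as in (3.1). This formula is valid for $|\zeta_t|\le17$. In the variable $h$ the safeguard constant is $c/\rho\ge c_0$. With $\delta_t$ and $\Delta_t$ defined from this constant, we have $n_t=\bar n_t$.

Start with $-900<z_0<-600$. Then $-0.9<z_1<-0.59$ and $|z_2|<10^{-3}$.

Suppose that $|z_{t-1}|,|z_t|\le1$ and $|z_t|\le2\Delta_t$. As in Step 2, $|\zeta_t-\bar n_t|\le3\lambda\Delta_t$ and $|\zeta_t|\le17$. Moreover,

$$\big|z_{t+1}-\min\{1,\zeta_t\}\big|\le2\omega\min\{1,\zeta_t\}^2\le0.001\,\Delta_t.$$

So (2.2) holds and the bounds on $z$ persist. Lemma 2.3 gives the stated order of the gap. Without extrapolation, $\zeta_t=\lambda z_t$ and $|z_{t+1}|\le2\lambda|z_t|$. ∎
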